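# The parallel farthest-point method converges to a limit cycle for almost all inconsistent LASSO and linear systems

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The parallel farthest-point method applies several mappings to the current point and keeps the image that has moved farthest. Its usual convergence theory assumes a common fixed point, but in signal recovery from several filters a nonzero one almost never exists. We study the method in $\mathbb R^N$ without this assumption. For forward-backward steps of LASSO problems with fixed step sizes, and for projections onto affine subspaces or half-spaces, we prove that almost all inconsistent data have finitely many limit cycles and that every run with vanishing inertia converges to one of them. An example shows that "almost all" cannot be replaced by "all". For arbitrary LASSO data, we also show that the iterates approach the basis pursuit solutions of the pooled filters, up to an error proportional to the noise and the regularization parameters.

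## 1. INTRODUCTION

In this article, $\mathbb R^N$ carries the Euclidean norm and $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. The common variational inclusion and common fixed point problem asks for $\bar x$ such that

$$0\in(F_i+G_i)\bar x\quad\text{and}\quad \bar x=S_i\bar x\qquad(i\in\mathcal K).\tag{1.1}$$

Here $F_i$ is monotone and Lipschitz, $G_i$ is maximal monotone and $S_i$ is demicontractive. Building on [22, 23], Mouktonglang, Poochinapan and Suparatulatorn [19] proved convergence of the following method when (1.1) has a solution.

---
**Algorithm 1: Parallel inertial Tseng–Mann method [19]**

**Initialization:** Take $v_0,v_1$, $\lambda_i\in(0,1)$, $\gamma_1^i>0$, $\alpha_k^i\in(0,1)$, summable $p_k^i\ge0$, and $1\le q_k^i\to1$.

**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and $s_k^i=(I+\gamma_k^iG_i)^{-1}(r_k-\gamma_k^iF_ir_k)$.

**Step 2.** Put $t_k^i=s_k^i-\gamma_k^i(F_is_k^i-F_ir_k)$ and $u_k^i=\alpha_k^it_k^i+(1-\alpha_k^i)S_it_k^i$.

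**Step 3.** Let $v_{k+1}$ be a point $u_k^i$ farthest from $r_k$. Reading a quotient with zero denominator as $\infty$, put
$$\gamma_{k+1}^i=\min\Big\{\frac{\lambda_iq_k^i\|r_k-s_k^i\|}{\|F_ir_k-F_is_k^i\|},\ \gamma_k^i+p_k^i\Big\}.$$

---

The motivating application is the recovery of a signal $x$ from observations $b_i=A_ix+\varepsilon_i$, where $A_i\in\mathbb R^{M_i\times N}$. Each filter $A_i$ contributes a LASSO problem

$$\min_v\ \tfrac12\|A_iv-b_i\|^2+\eta_i\|v\|_1,\qquad\eta_i>0,\tag{1.2}$$

and one takes

$$F_iv=A_i^T(A_iv-b_i),\qquad G_i=\eta_i\partial\|\cdot\|_1,\qquad S_i=\operatorname{soft}_{\zeta_i\eta_i}\circ(I-\zeta_iF_i),\tag{1.3}$$

with $\zeta_i>0$ and $\zeta_i\|A_i\|^2<2$. However, the problems (1.2) almost never have a nonzero common solution (Proposition 4.1). The convergence theorem therefore does not explain the reported recoveries. This leaves two questions: what does the farthest-point rule converge to when there is no common solution, and why does it find the signal?

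The first question already arises for the relaxation method of Agmon [1] and Motzkin and Schoenberg [18], which projects onto the farthest half-space; see [7] for recent variants of this rule. When the sets are visited in a prescribed cyclic order, convergence to a limit cycle is classical [11, 24]. When the order is not prescribed, the known results for inconsistent systems give boundedness [2, 4, 17] or convergence up to an error horizon [12]. Everett [8] studied the periodic orbits of such a map for three lines in the plane. We know of no limit cycle theorem for the farthest-point rule in general dimension.

Theorem 3.1 provides one for almost all data. It covers the mappings $S_i$ with fixed step sizes, the farthest-block Kaczmarz method and the relaxation method. Theorem 4.2 answers the second question for all data: the rule approximately solves the basis pursuit problem of all filters together, although no step uses more than one filter. The Tseng–Mann correction and adaptive steps of Algorithm 1 are covered by Theorem 4.2, but not by Theorem 3.1.

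The closest techniques come from piecewise contractions, for which typical asymptotic periodicity is known in several settings [5, 10, 14, 21]. From [5, 10] we take the plan of combining a count of itineraries with a measure estimate in parameter space. Here the pieces need be neither injective nor strictly contracting, and the switching surfaces are quadrics that cannot be moved independently of the mappings. Moreover, piecewise affine contractions can have exponentially many itineraries [15]. We exclude this by a minimal-variety argument in the spirit of Furstenberg [9].

## 2. PRELIMINARIES

Soft thresholding is defined by $(\operatorname{soft}_\theta u)_l=\operatorname{sign}(u_l)\max\{|u_l|-\theta,0\}$. We write $e_l$ for the standard basis vectors and $\mathbb R^E$ for the vectors supported in $E\subset\{1,\dots,N\}$. For $J\subset\mathcal K$, the matrix $A_{J,E}$ is obtained by stacking the $A_i$, $i\in J$, and keeping the columns in $E$.

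**Definition 2.1.** Let $\sigma$ be the left shift on two-sided sequences, with the product topology. A nonempty compact $\sigma$-invariant set is *minimal* if it has no proper subset with these properties.

Every nonempty compact invariant set contains a minimal set. In a minimal set, each nonempty open subset is visited with uniformly bounded gaps. We also use that every nonempty family of real algebraic sets in $\mathbb R^N$ has a minimal member.

**Lemma 2.1.** [6] *If $k\ge1$ and a smooth function satisfies $|F^{(k)}|\ge c>0$ on an interval, then $\{|F|\le t\}$ has measure at most $C_k(t/c)^{1/k}$ in that interval.*

For a matrix $A$ and a vector $x$, let $\mathcal B=\operatorname{argmin}\{\|z\|_1:Az=Ax\}$ be the set of basis pursuit solutions. The next lemma is a case of Hoffman's error bound.

**Lemma 2.2.** [13] *There is $\varsigma>0$, depending only on $A$, such that $\|z\|_1-\|y\|_1\ge\varsigma\operatorname{dist}(z,\mathcal B)$ whenever $Az=Ax$ and $y\in\mathcal B$.*

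**Lemma 2.3.** [3, Theorem II] *Fix $x$ and $\beta\in(0,1)$. Let $A\in\mathbb R^{m\times N}$ be standard Gaussian, let $\delta(x)$ be the statistical dimension of the descent cone of $\|\cdot\|_1$ at $x$, and put $w_\beta=\sqrt{8N\log(4/\beta)}$. The probability that $\mathcal B=\{x\}$ is at least $1-\beta$ if $m\ge\delta(x)+w_\beta$, and at most $\beta$ if $m\le\delta(x)-w_\beta$.*

## 3. MAIN RESULTS

Fix $N$, $K$ and $M_i\ge1$. The *data* are $p=(A_i,b_i)_{i\in\mathcal K}$, and "almost every" refers to Lebesgue measure.

**Assumption 1.** The mappings $U_i$, $i\in\mathcal K$, form one of the following families.

- (a) $U_i=S_i$ as in (1.3), where $\zeta_i,\eta_i>0$ are fixed independently of $p$, and $\zeta_i\|A_i\|^2<2$.
- (b) $\operatorname{rank}A_i=M_i<N$, and $U_i$ is the projection onto $\{v:A_iv=b_i\}$.
- (c) $\operatorname{rank}A_i=M_i=1<N$, and $U_i$ is the projection onto $\{v:A_iv\le b_i\}$.

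In case (a) we replace $(A_i,b_i)$ by $\sqrt{\zeta_i}(A_i,b_i)$ throughout this section. Thus
$$U_i=\operatorname{soft}_{\theta_i}\circ\,\Gamma_i,\qquad\Gamma_iv=v-A_i^T(A_iv-b_i),\qquad\theta_i=\zeta_i\eta_i,\qquad\|A_i\|^2<2.$$

**Assumption 2.** $\xi_k\|v_k-v_{k-1}\|\to0$.

**Assumption 3.** The mappings $U_i$ have no common fixed point.

**Assumption 4.** Every $A_{J,E}$ has full rank. In case (a), if $A_{J,E}$ has fewer rows than columns, its row space contains no nonzero vector of the countable set $\sum_i\theta_i\mathbb Z^E$.

Assumption 4 holds for almost every $p$.

---
**Algorithm 2: Parallel farthest-point method**

**Initialization:** Take $v_0,v_1\in\mathbb R^N$.

**Step 1.** Put $r_k=v_k+\xi_k(v_k-v_{k-1})$ and $u_k^i=U_ir_k$.

**Step 2.** Choose any $i_k$ maximizing $\|u_k^i-r_k\|$, and put $v_{k+1}=u_k^{i_k}$.

---

We record the affine piece used at each step by a *label*.

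In case (a), a label is a pair $a=(i,s)$ with *index* $i\in\mathcal K$ and $s\in\{0,\pm1\}^N$. Put
$$f_a(v)=\operatorname{diag}(s_l^2)\,\Gamma_iv-\theta_is.$$
The label is *valid* at $v$ if $s_l(\Gamma_iv)_l\ge\theta_i$ whenever $s_l\neq0$, and $|(\Gamma_iv)_l|\le\theta_i$ whenever $s_l=0$.

In cases (b) and (c), a label is an index $i$, and $f_i$ is the projection onto $\{A_iv=b_i\}$. It is valid everywhere in (b), and where $A_iv\ge b_i$ in (c).

Each $f_a$ is nonexpansive and agrees with the corresponding $U_i$ where $a$ is valid. Let $C_a$ be the set of $v$ at which $a$ is valid and its index maximizes $\|U_iv-v\|$. This condition is closed in $(v,p)$. Under Assumption 3, every maximizing index has a valid label.

In case (a) we merge all labels $(i,0)$ into one label $o$, with $f_o=0$ and $C_o=\bigcup_iC_{(i,0)}$. We may write $o=(i,0)$ with any index $i$.

**Definition 3.2.** An *orbit* is a bounded sequence $(z_t,\omega_t)_{t\in\mathbb Z}$ with $z_t\in C_{\omega_t}$ and $z_{t+1}=f_{\omega_t}(z_t)$. Its *itinerary* is $\omega$. An orbit of period $n$ is an *attracting cycle* if $z_t\notin C_a$ for all $t$ and all $a\ne\omega_t$, and $f_{\omega_{n-1}}\circ\dots\circ f_{\omega_0}$ is a strict contraction.

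**Lemma 3.4.** *Under Assumptions 1, 3 and 4, there are $R,c>0$ such that $\|f_a(v)\|\le\max\{R,\|v\|-c\}$ for all $v\in C_a$. In particular, all orbits lie in the ball of radius $R$. In case (a), Assumption 1 suffices and the constants are locally uniform in $p$.*

*Proof.* In case (a), put $w=A_iv-b_i$. Then
$$\|\Gamma_iv\|^2=\|v\|^2-2\langle w+b_i,w\rangle+\|A_i^Tw\|^2\le\|v\|^2+\frac{\|b_i\|^2}{2-\|A_i\|^2}.$$
Soft thresholding either returns $0$ or lowers the norm by at least $\theta_i$, which gives the claim.

In the other cases we have $\max_i\|U_iv-v\|\ge c'\|v\|-C$ with $c'>0$. In (b), this holds because Assumptions 3 and 4 make the stacked matrix injective. In (c), Farkas' lemma gives a nontrivial nonnegative dependence among the rows. By Assumption 4 the rows involved span $\mathbb R^N$, so $\max_iA_iv>0$ for $v\ne0$.

Now fix points $y_i$ with $A_iy_i=b_i$. The claim follows from $\|f_i(v)-y_i\|^2=\|v-y_i\|^2-\|f_i(v)-v\|^2$. □

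Let $\Sigma\ne\{o\}$ be a nonempty set of labels. Let $J$ be the set of indices of the labels in $\Sigma\setminus\{o\}$, and put $m=\sum_{i\in J}M_i$. In case (a), put
$$E=\{l:s_l\ne0\text{ for all }(i,s)\in\Sigma\},$$
so that $E=\emptyset$ if $o\in\Sigma$. In cases (b) and (c), put $E=\{1,\dots,N\}$.

**Definition 3.3.** Let $\mathcal W$ be a set of words of a common length $g$, each using exactly the labels of $\Sigma$. Let $X$ be the set of two-sided sequences all of whose blocks of length $g$ lie in $\mathcal W$. We call $X$ a *pattern* if one of the following holds.

- (i) $|E|<m$.
- (ii) We are in case (a), $|E|\ge m$, $|J|\ge2$, and some unit vector $y\in\mathbb R^E$ satisfies

$$\sum_{t=1}^g\theta_{i_t}\langle s_t,y\rangle>0\quad\text{for every word }((i_t,s_t))_{t=1}^g\in\mathcal W.\tag{3.4}$$

There are countably many patterns, and they do not depend on $p$.

**Lemma 3.5.** *Under Assumptions 1, 3 and 4, the itineraries of a minimal set of orbits lie in a pattern.*

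*Proof.* Let $\Sigma$ be the set of labels that occur, and let $\mathcal W$ be the set of blocks of length $g$ that occur. For large $g$, every such block contains all of $\Sigma$. By Assumption 3 and compactness, the steps $\|z_{t+1}-z_t\|=\max_i\|U_iz_t-z_t\|$ are bounded away from zero. In particular, $\Sigma\ne\{o\}$.

Suppose $|E|\ge m$. Choose $y\in\mathbb R^E$ with $A_iy=b_i$ for all $i\in J$. In cases (b) and (c), each step would lower $\|z_t-y\|^2$ by $\|z_{t+1}-z_t\|^2$, which is impossible. So we are in case (a), and $o\notin\Sigma$. The steps of a single forward-backward iteration tend to zero, so $|J|\ge2$.

For $\omega_t=(i,s)$, write $\Gamma_iz_t=z_{t+1}+\theta_iw$ with $w\in\partial\|\cdot\|_1(z_{t+1})$. Then $w=s$ on $E\neq\emptyset$, and $\langle w,z_{t+1}\rangle\ge0$. Since $\Gamma_i$ is nonexpansive and fixes $y$,
$$\|z_t-y\|^2\ge\|z_{t+1}+\theta_iw-y\|^2\ge\|z_{t+1}-y\|^2-2\theta_i\langle s,y\rangle+\theta_i^2.$$
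Summing over a block and using boundedness gives (3.4) for large $g$, after normalizing $y$. □

Fix a pattern $X$ for the next four lemmas. Let $\Theta$ be the open set of data satisfying Assumption 1 for which $A_{J,E}$ has full rank. For $p\in\Theta$, put
$$H=\{h\in\mathbb R^E:A_ih=0\text{ for all }i\in J\},$$
and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $H^\perp$. Then $H=\{0\}$ exactly when $|E|\le m$. Also $f_a(v+h)=f_a(v)+h$ for $a\in\Sigma$ and $h\in H$.

The linear part of $Pf_a$ is a product of symmetric matrices with spectrum in $(-1,1]$. Such a matrix shortens every vector that it does not fix. A vector fixed by all the factors in a word of $\mathcal W$ lies in $H\cap H^\perp=\{0\}$. Hence the composition of the maps $Pf_a$ along any word of $\mathcal W$ is a strict contraction.

The coefficients are rational in $p$, so this remains true in a complex neighbourhood of each $p\in\Theta$. Therefore
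$$\pi(\omega,p)=\lim_{n\to\infty}Pf_{\omega_{-1}}\circ\dots\circ Pf_{\omega_{-n}}(0)\qquad(\omega\in X)$$
is analytic in $p$, and it is continuous in $(\omega,p)$ together with all its $p$-derivatives. Locally uniformly in $p$, there are $C$ and $\lambda\in(0,1)$ such that

$$\|\pi(\omega,p)-\pi(\omega',p)\|\le C\lambda^n\quad\text{if }\omega_t=\omega'_t\text{ for }-n<t\le0.\tag{3.5}$$

Let $\Lambda_p$ be the set of orbits with itinerary in $X$. They satisfy $Pz_t=\pi(\sigma^t\omega,p)$. The sets $\Lambda_p$ are compact and locally uniformly bounded in $p$. This follows from Lemma 3.4 in case (a), and from $P=I$ otherwise.

The *tests* of a label $a$ are the following polynomials in $v$:

- (T1) $(\Gamma_iv)_l\pm\theta_i$ for $1\le l\le N$, in case (a) when $a=(i,s)\ne o$;
- (T2) $\|f_a(v)-v\|^2-\|f_{a'}(v)-v\|^2$, where $a'\neq a$ and the two labels can be written with different indices.

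Call $\omega\in X$ *singular at $p$* if some test of $\omega_0$ vanishes at $\pi(\omega,p)$.

**Lemma 3.6.** *Let $p\in\Theta$, $(z_t,\omega_t)\in\Lambda_p$ and $z_0\in C_{a'}$ with $a'\ne\omega_0$. If $a'\in\Sigma$ or $H=\{0\}$, then $\omega$ is singular at $p$.*

*Proof.* If the labels can be written with different indices, their test (T2) vanishes at $z_0$. Otherwise they are $(i,s)$ and $(i,s')$ with $s_l\ne s_l'$ for some $l$. Since $\theta_i>0$, one of $s_l,s_l'$ is zero and $|(\Gamma_iz_0)_l|=\theta_i$. Thus a test (T1) vanishes at $z_0$, and $l\notin E$ if $a'\in\Sigma$.

In both situations the test is invariant under translation by $H$. It therefore vanishes at $Pz_0=\pi(\omega,p)$. □

**Lemma 3.7.** *For every $\omega\in X$ and every test $Q$ of $\omega_0$, the analytic function $\Phi_{\omega,Q}(p)=Q(\pi(\omega,p))$ vanishes identically on no component of $\Theta$.*

*Proof.* Rank-deficient non-square matrices form an algebraic set of codimension at least two, so $\Theta$ is connected if $|E|\ne m$. If $|E|=m$, it has two components, distinguished by the sign of $\det A_{J,E}$. Negating one row and its observation exchanges them without changing any mapping. It thus suffices to find one $p\in\Theta$ with $\Phi_{\omega,Q}(p)\ne0$.

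*Coordinate data.* Consider case (a). We place $e_l^T$ in the first row of $A_i$, and possibly of one other matrix $A_j$. Let $\beta,\beta'$ be the corresponding observations. Fill the remaining rows of the $A_k$, $k\in J$, with distinct vectors $e_{l'}^T$, $l'\in E\setminus\{l\}$, until rows or vectors run out. Let all other rows be zero. The coordinates then evolve independently.

A test (T1) with index $i$ and coordinate $l$ becomes $\beta\pm\theta_i$. Using $e_l^T$ in $A_i$ only, we obtain data in $\Theta$ unless

$$|E|\ge m\quad\text{and}\quad l\notin E.\tag{3.6}$$

For a test (T2), write $\omega_0=(i,s)$ and $a'=(j,s')$ with $i\ne j$. If $E\ne\emptyset$, choose $l\in E$, with $s'_l=0$ if possible. If $E=\emptyset$, choose $l$ with $(s_l,s_l')\ne(0,0)$. Place $e_l^T$ in $A_i$, and also in $A_j$ if $s_l'\ne0$. These data lie in $\Theta$ unless

$$|E|\ge m,\quad j\in J,\quad\text{and }s'\text{ has no zero in }E.\tag{3.7}$$

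Only coordinate $l$ of $\pi$ depends on $(\beta,\beta')$. It equals a constant plus $\chi$, where $\chi$ is one of $0,\beta,\beta'$. The quadratic part of the test in $(\beta,\beta')$ is therefore

$$(s_l^2\beta-s_l'^2\beta')(s_l^2\beta+s_l'^2\beta'-2\chi),\tag{3.8}$$

and neither factor is the zero polynomial.

In cases (b) and (c), let $i=\omega_0$ and $j=a'$. Place $e_1^T$ in the first rows of $A_i$ and $A_j$. Let all other rows run cyclically through $e_2^T,\dots,e_N^T$, matrix by matrix, starting with those indexed by $J$. Since $M_k<N<m$, these data lie in $\Theta$. Formula (3.8) applies with $s_l=s_l'=1$.

*Nearly parallel rows.* It remains to treat (3.6) and (3.7), where Definition 3.3(ii) holds. For (3.6), choose any $j\in J\setminus\{i\}$. Take orthonormal $w_1,\dots,w_m\in\mathbb R^E$ with $w_2=-y$. For small $\epsilon>0$ put
$$u=\cos\epsilon\,w_1+\sin\epsilon\,w_2,\qquad u'=-\cos\epsilon\,w_1+\sin\epsilon\,w_2.$$
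Let the first rows of $A_i$ and $A_j$ be $u^T/\sqrt2$ and $u'^T$. Let the remaining rows indexed by $J$ be $w_3^T,\dots,w_m^T$, and let all other data be zero. These data lie in $\Theta$.

Write $\omega_t=(i_t,s_t)$ and $\pi_t=\pi(\sigma^t\omega,p)$. The component of $\pi_t$ orthogonal to $w_1,w_2$ does not depend on $\epsilon$. Put
$$\rho_t=\langle u,\pi_t\rangle,\qquad\rho'_t=\langle u',\pi_t\rangle,\qquad x_t=\langle w_2,\pi_t\rangle,$$
so that $\rho_t+\rho_t'=2x_t\sin\epsilon$. All $O(\cdot)$ terms below are uniform in $t$ and $\epsilon$.

Up to $O(1)$, a step with index $i$ replaces $(\rho,\rho')$ by $(\rho/2,\ \rho'+\frac12\rho\cos2\epsilon)$, a step with index $j$ sets $\rho'$ to zero, and other steps change neither. Enumerate by $t_n$, $n\in\mathbb Z$, the times with $i_{t_n-1}=j$. Their gaps are at most $g$. Put $R_n=2x_{t_n}\sin\epsilon$. If $t_n\le t<t_{n+1}$ and index $i$ is used $q$ times in $[t_n,t)$, then

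$$\rho_t=2^{-q}R_n+O(1),\qquad\rho'_t=(1-2^{-q})R_n\cos2\epsilon+O(1).\tag{3.9}$$

Every step adds $\theta_{i_t}\langle s_t,y\rangle$ to $x_t$. Steps with index $i$ or $j$ also subtract $\frac12\rho_t\sin\epsilon$ or $\rho_t'\sin\epsilon$, respectively. By (3.9),
$$x_{t_{n+1}}=(1-\kappa_n)x_{t_n}+\sum_{t_n\le t<t_{n+1}}\theta_{i_t}\langle s_t,y\rangle+O(\epsilon),\qquad0\le\kappa_n\le4\epsilon^2.$$

By (3.4), there is an integer $G$ such that the sum of $\theta_{i_t}\langle s_t,y\rangle$ over any interval of length at least $G$ is at least $1$. Let $x_*=\inf_nx_{t_n}$, which is finite. Iterating the recursion $G$ times gives, for small $\epsilon$,
$$x_*\ge x_*-4G\epsilon^2\max\{x_*,0\}+\tfrac12.$$
Hence $x_*\ge1/(8G\epsilon^2)$, and $R_n\to+\infty$ uniformly in $n$ as $\epsilon\to0$.

In situation (3.7), apply (3.9) at $t=0$. The two displacement lengths in (T2) are
$$2^{-q-1}R_n+O(1)\quad\text{and}\quad(1-2^{-q})R_n\cos2\epsilon+O(1).$$
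Since $2^{-q-1}\ne1-2^{-q}$ for every integer $q$, they differ for small $\epsilon$.

In situation (3.6), fix $\epsilon$ so small that all $\rho_t$ are positive. Replace the first row of $A_i$ by $(u+\tau e_l)^T/\sqrt2$. This changes neither $A_{J,E}$ nor $P$. Denote by a dot the derivative at $\tau=0$. Then
$$\dot\pi_{t+1,l}=s_{t,l}^2\big(\dot\pi_{t,l}-\tfrac12\rho_t\mathbf 1_{\{i_t=i\}}\big).$$
Since $l\notin E$, the factor $s_{t,l}$ vanishes in every block of length $g$. Thus $\dot\pi_{0,l}\le0$, and the derivative of the test is $\dot\pi_{0,l}-\rho_0/2<0$. □

**Lemma 3.8.** *Suppose that no periodic sequence of $X$ is singular at $p\in\Theta$. Then the itineraries of $\Lambda_p$ contain at most $e^{o(n)}$ distinct blocks of length $n$.*

*Proof.* We first show that every shift-invariant probability measure $\nu$ on $X$ gives the singular sequences measure zero. Write $\pi=\pi(\cdot,p)$.

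Suppose not. Then there are a cylinder $Z$, prescribing $\omega_0,\dots,\omega_{g-1}$, and a test $Q$ of $\omega_0$ such that $\nu(Z\cap\pi^{-1}\{Q=0\})>0$. Choose a minimal algebraic set $Y\subset\{Q=0\}$ with $\nu(Z\cap\pi^{-1}Y)>0$.

By Poincaré recurrence, there is a word $w$ of length $n\ge g$ such that, with positive probability, $\omega_0\dots\omega_{n-1}=w$ and both $\omega$ and $\sigma^n\omega$ lie in $Z\cap\pi^{-1}Y$. Let $f_w$ be the composition of the maps $Pf_a$ along $w$. For these sequences $\pi(\sigma^n\omega)=f_w(\pi(\omega))$. So the algebraic set $Y\cap f_w^{-1}Y$ has the property that defined $Y$, and minimality gives $f_w(Y)\subset Y$.

Since $f_w$ is a strict contraction and $Y$ is closed and nonempty, the fixed point of $f_w$ lies in $Y$. The periodic sequence $w^\infty$ belongs to $X$, because $\omega$ and $\sigma^n\omega$ begin with the same $g$ labels. The fixed point is $\pi(w^\infty)$, so $w^\infty$ is singular. This is a contradiction.

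Call a time $t$ of an orbit *$r$-ambiguous* if $\operatorname{dist}(z_t,C_a)\le r$ for some $a\in\Sigma\setminus\{\omega_t\}$. Given $\epsilon>0$, there is $r>0$ such that, for all large $n$, every orbit in $\Lambda_p$ has at most $\epsilon n$ such times in $[0,n)$. Otherwise, take a weak limit of the empirical measures of violating orbit segments with $r\to0$ and $n\to\infty$. It is invariant. For every $r>0$, it gives mass at least $\epsilon$ to the closed set where time $0$ is $r$-ambiguous. The same then holds for $r=0$, contradicting Lemma 3.6 and the first part of the proof.

Cover the possible values of $z_0$ by finitely many sets of diameter at most $r$. The blocks $\omega_0\dots\omega_{n-1}$ of the orbits starting in one such set form a tree. If two of these itineraries first differ at time $t\ge0$, nonexpansiveness gives $\|z_t-z_t'\|\le r$, so $t$ is $r$-ambiguous for both. Each branch therefore has at most $\epsilon n$ branching nodes, and the tree has at most $|\Sigma|^{\epsilon n}$ leaves. Since $\epsilon$ is arbitrary, the lemma follows. □

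**Lemma 3.9.** *For almost every $p\in\Theta$, no itinerary of $\Lambda_p$ is singular at $p$.*

*Proof.* There are countably many periodic sequences. By Lemma 3.7, almost every $p_0\in\Theta$ therefore satisfies the hypothesis of Lemma 3.8. It suffices to prove the claim in a neighbourhood of each such $p_0$.

By Lemma 3.7, each $\Phi_{\omega,Q}$ has a nonzero directional derivative of some order $k\ge0$ at $p_0$. This derivative stays away from zero for nearby $(\omega,p)$. Compactness of $X$, Lemma 2.1 and Fubini's theorem give a ball $V$ about $p_0$ and constants $C,\alpha>0$ such that

$$\operatorname{meas}\{p\in V:|\Phi_{\omega,Q}(p)|\le t\}\le Ct^\alpha\tag{3.10}$$

for all $\omega\in X$, all tests $Q$ of $\omega_0$ and all $t>0$. We may assume that (3.5) holds on $V$.

Choose $\epsilon>0$ with $e^\epsilon\lambda^\alpha<1$. By Lemma 3.8, for some $n_1$ the set $\Lambda_{p_0}$ has at most $e^{\epsilon n_1}$ blocks of length $n_1$. Limits of orbits in $\Lambda_p$ as $p\to p_0$ belong to $\Lambda_{p_0}$. After shrinking $V$, no other block of length $n_1$ therefore occurs in any $\Lambda_p$ with $p\in V$. For multiples $n$ of $n_1$, these sets together have at most $e^{\epsilon n}$ blocks of length $n$.

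For each such block, choose one $\omega'\in X$ displaying it at the times $-n<t\le0$. If $p\in V$ has a singular itinerary, then (3.5) gives $|\Phi_{\omega',Q}(p)|\le C'\lambda^n$ for one of these representatives and one of its tests. By (3.10), the set of such $p$ has outer measure $O(e^{\epsilon n}\lambda^{\alpha n})$. Let $n\to\infty$. □

**Theorem 3.1.** *In each case of Assumption 1, the following holds for almost all data for which the mappings $U_i$ have no common fixed point.*

*(i) There are finitely many periodic orbits, and all of them are attracting cycles.*

*(ii) For every run of Algorithm 2 satisfying Assumption 2, whatever the starting points and the choices at ties, there is an attracting cycle $(z_t,\omega_t)$ with $\|v_k-z_k\|\to0$. The convergence is geometric if $\xi_k=0$ for all large $k$.*

*(iii) The indices $i_k$ are eventually periodic, except possibly in case (a) at steps with $v_{k+1}=0$.*

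*Proof.* Take $p$ satisfying Assumptions 3 and 4 and the conclusion of Lemma 3.9 for every pattern. We first show that every minimal set $\Lambda$ of orbits consists of the shifts of an attracting cycle.

Take a pattern from Lemma 3.5. By Lemmas 3.6 and 3.9 and compactness, there is $r>0$ such that no time of any orbit in $\Lambda$ is $r$-ambiguous. Choose an orbit in $\Lambda$ and times $t<t'$ with $\|z_t-z_{t'}\|\le r$. Then $\omega_t=\omega_{t'}$, and hence $\|z_{t+1}-z_{t'+1}\|\le r$. By induction the itinerary is eventually periodic. Passing to a limit of shifts, we obtain an orbit in $\Lambda$ whose itinerary has a period $n$. We take $n$ to be a multiple of $g$.

Suppose $|E|>m$, and put $\bar s=\sum_{t=1}^n\theta_{i_t}s_t$. For $h\in H$ we have $\langle h,z_{t+n}-z_t\rangle=-\langle h,\bar s\rangle$ for all $t$. Boundedness forces $\bar s\perp H$. The restriction of $\bar s$ to $E$ thus lies in the row space of $A_{J,E}$. It is nonzero by (3.4), which contradicts Assumption 4.

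Hence $H=\{0\}$, and $z_t=\pi(\sigma^t\omega,p)$ is periodic. The composition over $n$ steps is a strict contraction. Lemma 3.6 now applies to all labels and shows that the cycle is attracting.

Consider a run of Algorithm 2. It is bounded by Lemma 3.4 and Assumption 2. Let $a_k$ be a label with index $i_k$ that is valid at $r_k$. Then $r_k\in C_{a_k}$ and $r_{k+1}-f_{a_k}(r_k)\to0$. The limits of the shifted sequences $(r_{k+t},a_{k+t})_t$ as $k\to\infty$ form a nonempty compact invariant set of orbits. It contains a minimal set, so a point $z_0$ of an attracting cycle is a cluster point of $(r_k)$.

The sets $C_a$ are closed, so only the label $\omega_t$ can be used near $z_t$. Consequently there is $\kappa<1$ such that
$$\|r_{k+n}-z_0\|\le\kappa\|r_k-z_0\|+\sum_{t=1}^n\|r_{k+t}-v_{k+t}\|$$
whenever $k$ is large and $r_k$ lies in a fixed small ball about $z_0$. The sum tends to zero. The run is therefore captured by the cycle, follows its labels and converges to it. After shifting the cycle, this proves (ii) and (iii).

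The shifts of a periodic orbit form a minimal set, so every periodic orbit is attracting. If there were infinitely many, their accumulation points would form a nonempty compact invariant set of orbits. That set would contain an attracting cycle. Other periodic orbits would then pass arbitrarily close to this cycle and converge to it, which is impossible. This proves (i). □

## 4. APPLICATION TO SIGNAL RECOVERY PROBLEM

We return to the unscaled problems (1.2), with $b_i=A_ix+\varepsilon_i$.

**Proposition 4.1.** *Fix $\eta_i>0$. For almost all data, the problems (1.2) have no nonzero common solution.*

*Proof.* For almost every $A_1$, the first problem has a unique solution $v$ for every $b_1$ [25]. If $v_l\ne0$, optimality for the second problem requires
$$(A_2^T(b_2-A_2v))_l=\eta_2\operatorname{sign}v_l.$$
This is a nontrivial polynomial equation in $(A_2,b_2)$. Apply Fubini's theorem. □

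Zero is a common solution exactly when $\|A_i^Tb_i\|_\infty\le\eta_i$ for all $i$. Outside this over-regularized case, Theorem 3.1 applies almost surely when the filters and the noise have a joint density and the fixed step sizes are admissible.

We now locate the cycles. Let $A$ be the matrix obtained by stacking all the filters $A_i\ne0$, and let $\mathcal B$ be its set of basis pursuit solutions for the signal $x$.

**Theorem 4.2.** *Let $(v_k)$ be generated by Algorithm 1 with the operators (1.3), or by Algorithm 2 with $U_i=S_i$. Suppose that $0<\zeta_i\|A_i\|^2<2$ and that Assumption 2 holds. Then*
$$\limsup_{k\to\infty}\operatorname{dist}(v_k,\mathcal B)\le C\Delta,\qquad\Delta=\max_i(\eta_i+\|\varepsilon_i\|),$$
*where $C$ depends only on the filters and the step size parameters. No relation between $\eta_i$ and the noise is required.*

*Proof.* The constants $c>0$, which may change from line to line, and those in $O(\cdot)$ have the stated dependence. Let $B_i=A_i^TA_i$, let $\Pi$ be the projection onto $(\ker A)^\perp$, and put $e=\Pi(r_k-x)$. Thresholding moves a point by $O(\Delta)$, so
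$$u_k^i-r_k=(T_i-I)e+O(\Delta).$$
Here $T_i=I-\zeta_iB_i$ for Algorithm 2. For Algorithm 1,
$$T_i=\big(I-(1-\alpha_k^i)\zeta_iB_i\big)(I-W+W^2),\qquad W=\gamma_k^iB_i.$$

For large $k$, both algorithms satisfy

$$\|T_ie\|^2\le\|e\|^2-c\|B_ie\|^2+O(\Delta^2),\qquad\|(T_i-I)e\|=O(\|B_ie\|).\tag{4.11}$$

For Algorithm 2 this is immediate. For Algorithm 1, Lemma 3.4 of [19], which does not assume a common solution, shows that $\gamma_k^i$ converges to a limit between $\min\{\gamma_1^i,\lambda_i/\|A_i\|^2\}$ and $\gamma_1^i+\sum_kp_k^i$. For large $k$, the step size rule then gives
$$\|W(s_k^i-r_k)\|\le\varrho\|s_k^i-r_k\|,\qquad\varrho=\tfrac12(1+\max_i\lambda_i)<1.$$
Since $s_k^i-r_k=-We+O(\Delta)$, we obtain $\|W^2e\|\le\varrho\|We\|+O(\Delta)$. The first factor of $T_i$ is nonexpansive, so (4.11) follows from
$$(I-W+W^2)^2=I-2W(I-W)^2-W^2+W^4.$$

Suppose $\|e\|\ge C_1\Delta$ with $C_1$ large. Some $j$ satisfies $\|B_je\|\ge c\|e\|$. By (4.11), $\|T_je\|\le(1-c)\|e\|$, and hence $\|u_k^j-r_k\|\ge c\|e\|$. The selected index $i$ moves at least as far, so $\|B_ie\|\ge c\|e\|$. Using (4.11) again,
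$$\|\Pi(v_{k+1}-x)\|\le(1-c)\|e\|.$$
If instead $\|e\|\le C_1\Delta$, the left side is $O(\Delta)$. Since $r_k-v_k\to0$, it follows that $\|e\|=O(\Delta)$ for all large $k$.

Let $z_k$ and $\bar z_k$ be the projections of $v_k$ and $r_k$ onto $x+\ker A$, and put $d_k=\operatorname{dist}(z_k,\mathcal B)$. For large $k$, all points computed in iteration $k$ lie within $O(\Delta)$ of $z_{k+1}$. The values of $F_i$ lie in $(\ker A)^\perp$, so
$$z_{k+1}=\bar z_k-\tau_k(I-\Pi)w_k.$$
Here $w_k$ is a convex combination of subgradients of $\|\cdot\|_1$ at the thresholded points. The number $\tau_k$ equals $\zeta_i\eta_i$ in Algorithm 2 and $(\gamma_k^i+(1-\alpha_k^i)\zeta_i)\eta_i$ in Algorithm 1. It is bounded below by some $\tau>0$.

By Lemma 2.2, every $y\in\mathcal B$ satisfies
$$\langle w_k,z_{k+1}-y\rangle\ge\|z_{k+1}\|_1-\|y\|_1-O(\Delta)\ge\varsigma d_{k+1}-O(\Delta).$$
Take $y$ nearest to $\bar z_k$. If $d_{k+1}\ge C_2\Delta$ with $C_2$ large, then
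$$(d_k+\|r_k-v_k\|)^2\ge\|\bar z_k-y\|^2\ge d_{k+1}^2+\tau\varsigma d_{k+1}.$$
Thus $d_{k+1}\le\max\{C_2\Delta,\ d_k-c'\}$ for large $k$, where $c'>0$ does not depend on $k$. Eventually $d_k\le C_2\Delta$, and $\|v_k-z_k\|=O(\Delta)$ completes the proof. □

**Corollary 4.1.** *In Theorem 4.2, fix $x$, let the filters be independent standard Gaussian matrices, and put $m=\sum_iM_i$.*

*(i) If $m\ge\delta(x)+w_\beta$, then $\limsup_k\|v_k-x\|\le C\Delta$ with probability at least $1-\beta$.*

*(ii) If $m\le\delta(x)-w_\beta$, then with probability at least $1-\beta$ we have $x\notin\mathcal B$ and $\liminf_k\|v_k-x\|\ge\operatorname{dist}(x,\mathcal B)-C\Delta$.*

*Proof.* In view of Lemma 2.3 and Theorem 4.2, it suffices to show that $\mathcal B$ is almost surely a singleton. By duality, there is a vector $w$ in the row space of $A$ such that all solutions are supported in $E=\{l:|w_l|=1\}$. Almost surely, no sign vector lies in the row space of $A_{\mathcal K,E}$ when $|E|>m$, and this matrix is injective when $|E|\le m$. □

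As the noise and the regularization vanish, recovery is thus governed by the total number of measurements. In particular, the method can recover a signal that basis pursuit recovers from no single filter.

## 5. EXAMPLE

The exceptional set in Theorem 3.1 is nonempty in cases (a) and (b), already for $K=N=3$. For $c\in[0,1]$, consider the lines
$$L_1=\{(t,2,t)\},\qquad L_2=\{(1+t,\sqrt{7/2+c},\,t)\},\qquad L_3=\{(t,0,0)\},$$
and run Algorithm 2 with their projections and $\xi_k=0$.

The lines $L_1$ and $L_2$ are parallel and at distance less than $1$, so from either of them the method moves to $L_3$. At $(t,0,0)$, the squared distance to $L_1$ minus the squared distance to $L_2$ equals $t-c$. Two steps therefore give
$$t\mapsto t/2\quad(t>c),\qquad t\mapsto(t+1)/2\quad(t<c).$$

This is a contracted rotation, and we use its standard coding; see [16]. For $\varrho\in(0,1)$ and $\phi\in[0,1)$, put
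$$\psi(\phi)=1+\sum_{n\ge1}2^{-n-1}\lfloor\phi-n\varrho\rfloor\in[0,1].$$
Shifting the summation index gives
$$\psi(\phi+\varrho\bmod1)=\tfrac12\big(\psi(\phi)+1-\lfloor\phi+\varrho\rfloor\big).$$

If $\varrho$ is irrational, $\psi$ is strictly increasing. Take $c=\psi(1-\varrho)$ and start at $(\psi(\phi),0,0)$ with $\phi\notin\mathbb Z+\varrho\mathbb Z$. No tie occurs, and the successive visits to $L_3$ have first coordinates $\psi(\phi+n\varrho\bmod1)$. The run has infinitely many cluster points and uses $L_1$ with the irrational frequency $\varrho/2$.

If $\varrho$ is rational with reduced denominator $q$, choose $c$ strictly inside the jump of $\psi$ at $1-\varrho$. This gives an attracting cycle of period $2q$. The period therefore cannot be bounded in terms of $K$ and $N$.

For case (a), move the configuration rigidly so that the second axis becomes parallel to $\mathbf 1=(1,1,1)^T$ and all iterates and candidates lie in the open positive orthant. Take $\zeta_i=\eta_i=1$. Choose $A_i$ with orthonormal rows and $b_i$ such that $\{A_iv=b_i\}=L_i+\mathbf 1$. Along the run, $S_i$ then coincides with the projection onto $L_i$, so the same conclusions hold.
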